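# The Price of Smoothness under Relative Gradient Errors: A Sharp Threshold and Almost Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether convex optimization with a relative-error gradient oracle must pay for the smoothness constant $L$. For a convex, 1-Lipschitz, $L$-smooth function on the Euclidean unit ball, exact gradients reach any fixed accuracy at a cost independent of $L$ and of the dimension. Under adversarial relative error $\varepsilon$, we show that this remains true for accuracy $\alpha\varepsilon$ when $\alpha>1$ and fails when $\alpha<1$. In the latter case, for large $L$ and in high dimension, every randomized method with bounded queries needs $L^{c_\alpha\varepsilon^2/\ln\ln L}$ queries. For $\varepsilon\le\alpha/61$, a multiscale projected gradient method uses $O(\varepsilon^{-16}L^{C_\alpha\varepsilon^2})$ queries. Hence the exponent of $L$ is of order $\varepsilon^2$, up to a factor $\ln\ln L$. We also study the best approximation ratio attainable for nonpositive objectives at a cost independent of $L$. It is exactly $1/(1+\varepsilon)$ on the box with coordinate-wise errors in dimension at least two, and within $O(\varepsilon^3)$ of this value on high-dimensional Euclidean balls.

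## 1. Introduction

### 1.1. Problem formulation

We consider the problem

$$\min\{f(x):x\in\mathcal C\},\tag{P}$$

where

- $f$ belongs to the class $\mathcal F_L$, $L\ge1$, of convex functions on $\mathbb R^n$ that are 1-Lipschitz and have an $L$-Lipschitz gradient;
- $\mathcal C$ is the Euclidean unit ball, unless it is specified to be the box $[-1,1]^n$;
- $f_{\rm opt}$ is the optimal value.

Other radii and Lipschitz constants follow by scaling. The function is accessed only through an *Erroneous Oracle (EO)*, whose answer $\hat g$ at $x$ obeys

$$\|\hat g-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|,\tag{1}$$

or through a *Coordinate-Wise Erroneous Oracle (CWEO)*, whose answer obeys

$$|\hat g_i-\nabla f(x)_i|\le\varepsilon|\nabla f(x)_i|\qquad\forall i\in[n].\tag{2}$$

Hallak & Levy (2024) analyzed conditional gradient methods with these oracles. For convex objectives they obtained an additive error of $4\varepsilon$ in our normalization, the ratio $\theta=(1-\varepsilon)/(1+\varepsilon)$ on the ball when $f\le0$ on $\mathcal C$, and exact convergence on the box with a CWEO. Each guarantee takes a number of queries proportional to $L$. With exact gradients, by contrast, the subgradient method reaches accuracy $\delta$ on the ball in $O(\delta^{-2})$ queries for every $L$. We study how much of the dependence on $L$ can be removed.

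**Example 1.1** (a narrow valley). *Let $f(x)$ be proportional to $h(x_1-z)\pm\varepsilon x_2$, where $z$ is unknown and $h$ is the absolute value smoothed on an interval of length about $1/L$. Away from the valley $x_1\approx z$, an EO can erase the second partial derivative. To learn its sign, a method must first locate the valley, which bisection does in $O(\log L)$ queries.*

The example suggests that the price of smoothness is logarithmic. Our main result is that in high dimension it is almost polynomial. The contributions are as follows.

- **A lower bound at a sharp threshold.** Accuracy above $\varepsilon$ has a cost independent of $L$. For large $L$ and $n$, any fixed fraction of $\varepsilon$ requires $L^{\Omega(\varepsilon^2/\ln\ln L)}$ queries, even for randomized methods and even when a global minimizer is feasible.
- **An almost matching method.** For $\varepsilon\le1/2$ and every integer $m\ge1$, expected accuracy $61\sqrt m\,\varepsilon^2$ is attained with $O(m^2\varepsilon^{-12}L^{1/m})$ queries.
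- **Ratios without smoothness.** The ratio $\theta$ on the ball can be improved at a cost independent of $L$. On the box, exact convergence at such a cost is impossible, and the optimal ratio is $1/(1+\varepsilon)$.

**Outline.** Section 2 fixes the oracle model and Section 3 presents two methods. Section 4 treats the threshold, and Section 5 treats multiplicative guarantees. Table 1 lists the results. Proofs are in the appendices.

*Table 1. Summary of results. Here $\alpha,\gamma\in(0,1)$ are fixed, $\bar\varepsilon=\varepsilon/\sqrt{1-\varepsilon^2}$, and ratios assume $f\le0$ on $\mathcal C$. Lower bounds on the ball assume large $L$ and $n$.*

| Oracle, set | Target | Queries | Theorem |
|---|---|---|---|
| EO, ball | error $\varepsilon+\delta$ | $O(\delta^{-2})$ | 4.1 |
| | error $\alpha\varepsilon$ | $L^{\Omega(\varepsilon^2/\ln\ln L)}$ | 4.3 |
| | error $\alpha\varepsilon$, for $\varepsilon\le\alpha/61$ | $O(\varepsilon^{-16})L^{O(\varepsilon^2)}$ | 4.5 |
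| | $f_{\rm opt}/(1+\bar\varepsilon)+\delta$ | $O(\delta^{-2})$ | 5.1 |
| | ratio $1/(1+\varepsilon)+\gamma\varepsilon$ | $L^{\Omega(\varepsilon^2/\ln\ln L)}$ | 5.1 |
| CWEO, box | $f_{\rm opt}/(1+\varepsilon)+\delta$ | $O(n\delta^{-2})$ | 5.2 |
| | ratio $1/(1+\varepsilon)+\gamma$, for $n\ge2$ | $\Omega(\log L)$ | 5.2 |

**Literature.** Condition (1) goes back to Polyak (1987). Recent analyses for smooth convex problems include Vasin et al. (2025) and Vernimmen & Glineur (2025), and Hu (2026) studies a related condition for the conditional gradient method. The best unconstrained bound we know is $O(\sqrt{L/\delta}+\varepsilon^2L/\delta)$, for $\varepsilon$ bounded away from one, due to Tyurin et al. (2026) as reported by Vasin & Gasnikov (2026). These bounds do not exploit a Lipschitz constant of $f$ and grow at least like $\sqrt L$.

The closest lower bound is that of Vasin & Gasnikov (2026), who show that relative errors degrade the accelerated rate of linear-span methods on quadratics. A quadratic that is 1-Lipschitz on the unit ball is 1-smooth, so such instances cannot force any dependence on $L$ in (P). Our lower bound also needs no span assumption.

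Bounds free of $L$, with an error floor proportional to the noise, are known for subgradient methods (Nedić & Bertsekas, 2010; Gösgens & van Parys, 2025). Theorem 4.1 is of this kind and is included to locate the threshold. The cost of passing below the floor is our main subject.

We borrow two techniques. Random embeddings that reduce general methods to span methods are standard (Woodworth & Srebro, 2016; Carmon et al., 2020). Finding small gradients in stages, with stationarity measured through the Moreau envelope, follows ideas of Allen-Zhu (2018) and Davis & Drusvyatskiy (2018).

**Notation.** The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal C$ is $P_{\mathcal C}$, and $[n]=\{1,\dots,n\}$. The Huber function is $h_\mu(s)=s^2/(2\mu)$ for $0\le s\le\mu$ and $h_\mu(s)=s-\mu/2$ for $s\ge\mu$.

### 1.2. Mathematical preliminaries

On a Hilbert space, $v\mapsto h_\mu(\|v\|)$ is convex. Its gradient $v/\max\{\|v\|,\mu\}$ is $(1/\mu)$-Lipschitz. We use two further standard facts.

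**Lemma 1.2** (Moreau envelope; Beck, 2017, Chapters 6 and 10). *Let $f\in\mathcal F_L$ and $f_\lambda(x)=\min_w\{f(w)+\|w-x\|^2/(2\lambda)\}$. Then $f_\lambda$ is convex, 1-Lipschitz and $(1/\lambda)$-smooth, and $p=\nabla f_\lambda(x)$ satisfies $p=\nabla f(x-\lambda p)$. For $0<\lambda'\le\lambda$, we have $f-\lambda/2\le f_\lambda\le f_{\lambda'}\le f$.*

**Lemma 1.3** (regret bound; Zinkevich, 2003). *Let $r=\max_{u\in\mathcal C}\|u\|$, $v^1=0$ and $v^{t+1}=P_{\mathcal C}(v^t-\eta G^t)$, where $\|G^t\|\le\Gamma$ and $\eta=r/(\Gamma\sqrt T)$. Then $\frac1T\sum_{t=1}^T\langle G^t,v^t-u\rangle\le\Gamma r/\sqrt T$ for every $u\in\mathcal C$.*

## 2. The Erroneous Oracle

Throughout, $\varepsilon\in(0,1)$. An EO answers each query with a vector satisfying (1), and a CWEO with one satisfying (2). As in Remark 2.1 of Hallak & Levy (2024), the error may be adversarial and may change between calls. It may depend on past queries, but not on the method's future random choices.

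A *method* knows $\varepsilon$, $L$ and $n$, makes adaptive and possibly random queries, and outputs a point of $\mathcal C$. On the ball, queries may be infeasible but have norm at most $B$, where $B\ge2$ is any number independent of $n$. Let $\mathcal N(\delta,\varepsilon,L)$ be the least $T$ such that, in every dimension, some method with $T$ queries has expected error at most $\delta$ on the ball for all $f\in\mathcal F_L$ and all EOs.

An EO for $f$ gives access to each of its envelopes.

**Lemma 2.1** (envelope gradients). *Given $x$ and $\lambda>0$, one can compute a vector $\operatorname{Est}_\lambda(x)$ with*

$$\|\operatorname{Est}_\lambda(x)\|\le2,\qquad\|\operatorname{Est}_\lambda(x)-\nabla f_\lambda(x)\|\le2\varepsilon,$$

*using $\lceil9/\varepsilon^2\rceil$ EO queries within distance $2\lambda$ of $x$.*

## 3. Methods

### 3.1. The Damped Erroneous Projected Gradient

The first method adds a pull toward the center of $\mathcal C$, whose strength is matched to the oracle error.

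**Algorithm 1: Damped Erroneous Projected Gradient (DEPG)**

1. Set $v^1=0$.
2. For $t\in[T]$, query $x^t=sv^t$, form $G^t$ from the answer $\hat g^t$ and $v^t$, and update $v^{t+1}$ as in Lemma 1.3.
3. Output $\bar x=\frac1T\sum_tx^t$.

We use three settings.

| Setting | $s$ | $G$ | $\Gamma$ |
|---|---|---|---|
| (a) ball, additive | $1$ | $\hat g+\varepsilon v$ | $3$ |
| (b) ball, multiplicative | $1/(1+\bar\varepsilon)$ | $\hat g+\bar\varepsilon\lVert\hat g\rVert v$ | $2(1+\bar\varepsilon)$ |
| (c) box, multiplicative | $1-\varepsilon$ | $G_i=\hat g_i+\varepsilon\lvert\hat g_i\rvert v_i$ | $2(1+\varepsilon)$ |

### 3.2. The Multiscale Erroneous Projected Gradient

A relative error is small where the gradient is small. The second method therefore searches near each iterate for a point whose gradient is close to that of a coarse envelope. For an integer $m\ge1$, set

$$\lambda_j=\frac{\varepsilon^4}{8m}L^{-j/m}\quad(0\le j\le m),\qquad S=\lceil\varepsilon^{-4}L^{1/m}\rceil,\qquad\eta=\frac{\lambda_0}2,\qquad N=\Big\lceil\frac1{\eta\varepsilon^2}\Big\rceil.$$

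**Algorithm 2: Refine$(w)$**

1. Set $q=\operatorname{Est}_{\lambda_0}(w)$ and $x=w$.
2. For $j=1,\dots,m$:
   - starting from $x_0=x$, run $S$ steps of $x_{i+1}=x_i-\varepsilon^2\lambda_j(\operatorname{Est}_{\lambda_j}(x_i)-q)$;
   - then draw $i$ uniformly from $\{0,\dots,S-1\}$ and set $x=x_i$.
3. Return $x$ and the oracle's answer $\hat g$ at $x$.

**Algorithm 3: Multiscale Erroneous Projected Gradient (MEPG)**

1. Set $w^0=0$.
2. For $t=0,\dots,N-1$, compute $(x^t,\hat g^t)=\operatorname{Refine}(w^t)$ and set $w^{t+1}=P_{\mathcal C}(w^t-\eta\hat g^t)$.
3. Output $\bar w=\frac1N\sum_{t=1}^Nw^t$.

## 4. The Threshold with a General EO on the Ball

### 4.1. Above the threshold

**Theorem 4.1** (DEPG rate). *In setting (a), $f(\bar x)-f_{\rm opt}\le\varepsilon+3/\sqrt T$.*

### 4.2. A lower bound below the threshold

To hide a slope of almost $\varepsilon$, the oracle needs the gradient to have norm almost one at every query. The next lemma achieves this against span methods, using an arbitrarily small error.

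**Lemma 4.2** (small gradients can be hidden). *Let $k\ge1$ be an integer, $\kappa\in(0,1/2]$ and $\beta,\zeta\in(0,1)$. Put*

$$p=\frac{\kappa^2}{k+1},\qquad\ell=\Big\lceil\frac{\ln(2/\beta)}p\Big\rceil,\qquad K=2+\sqrt{2\ell/\beta},\qquad\mu=\beta\zeta K^{-\ell}.$$

*There exist a finite-dimensional Euclidean space $H$, a convex, 1-Lipschitz, $(1/\mu)$-smooth function $\varphi:H\to[0,\infty)$ that vanishes at a point of norm $\zeta$, and a deterministic rule answering the $t$-th query $y_t$ by a vector $a_t\in H$, with the following property. If $y_t\in\operatorname{span}\{a_1,\dots,a_{t-1}\}$ for each $t$, then for all $t\le2^k$,*

$$\|a_t-\nabla\varphi(y_t)\|\le3\kappa\qquad\text{and}\qquad\|\nabla\varphi(y_t)\|^2\ge1-\beta.$$

The function $\varphi$ is an average of many smoothed distances. Each term is muted during its own collection of dyadic time windows. In such a window, its part of the answer is replaced by an isometric copy of the *whole* answer, placed in unused directions. Any move assembled from that window's answers therefore displaces the muted term by the full length of the move, and much shorter later moves can rarely undo this. Reaching precision $\mu$ forces many sharp drops in the length of the moves, and almost every term is muted during one of them.

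**Theorem 4.3** (lower bound). *Let $\varepsilon,\gamma\in(0,1)$ and $c_\gamma=\gamma/(720\ln(16/\gamma))$. Suppose that $L\ge L_0(\varepsilon,\gamma)$ and $n\ge n_0(\varepsilon,\gamma,L,B)$. For every method making at most*

$$L^{c_\gamma\varepsilon^2/\ln\ln L}$$

*queries, there are $f\in\mathcal F_L$ and a deterministic, history-dependent EO for which the output $\hat x$ satisfies*

$$\mathbb Ef(\hat x)-f_{\rm opt}\ge(1-\gamma)\varepsilon.$$

*Moreover, $f_{\rm opt}=\min_{\mathbb R^n}f=0$ and $f\le1+\varepsilon$ on $\mathcal C$.*

In particular, no dimension-free bound polylogarithmic in $L$ exists below the threshold.

### 4.3. An upper bound below the threshold

The exponent $\varepsilon^2$ arises in the upper bound because the errors of the stages of Algorithm 2 add in squares.

**Lemma 4.4** (refinement). *Let $\varepsilon\le1/2$. The output of $\operatorname{Refine}(w)$ satisfies $\|x-w\|\le\varepsilon^2$ and, conditionally on the history before the call,*

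$$\mathbb E\|\hat g-\nabla f_{\lambda_0}(w)\|^2\le81m\varepsilon^2.$$

**Theorem 4.5** (MEPG rate). *Let $\varepsilon\le1/2$ and $m\ge1$. The MEPG makes $O(m^2\varepsilon^{-12}L^{1/m})$ queries, all of norm at most 2, and*

$$\mathbb Ef(\bar w)-f_{\rm opt}\le61\sqrt m\,\varepsilon^2.$$

Taking $\gamma=(1-\alpha)/2$ and $m=\lfloor(\alpha/(61\varepsilon))^2\rfloor$ gives the second part of the following summary. The first part is Theorem 4.1.

**Corollary 4.6** (the price of smoothness). *If $\alpha>1$, then $\mathcal N(\alpha\varepsilon,\varepsilon,L)\le\lceil9/((\alpha-1)\varepsilon)^2\rceil$ for every $L$. If $\alpha\in(0,1)$, there are $c,C>0$ depending only on $\alpha$ such that, for $\varepsilon\le\alpha/61$ and all sufficiently large $L$,*

$$L^{c\varepsilon^2/\ln\ln L}\le\mathcal N(\alpha\varepsilon,\varepsilon,L)\le C\varepsilon^{-16}L^{C\varepsilon^2}.$$

## 5. Special Scenarios

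This section assumes $f\le0$ on $\mathcal C$, as do Theorems 6.4 and 6.6 of Hallak & Levy (2024). Their rates depend on $L$ and not on the Lipschitz constant of $f$. The rates below depend on the Lipschitz constant, normalized to one, and not on $L$.

### 5.1. Euclidean ball with a general EO

**Theorem 5.1** (ratio on the ball).

1. *In setting (b), $f(\bar x)\le f_{\rm opt}/(1+\bar\varepsilon)+2/\sqrt T$.*
2. *Under the hypotheses and query budget of Theorem 4.3, every method has an instance with $f\le0$ on $\mathcal C$ and $f_{\rm opt}=-(1+\varepsilon)$ on which $\mathbb Ef(\hat x)\ge\frac{1+\gamma\varepsilon}{1+\varepsilon}f_{\rm opt}$.*

The ratio $1/(1+\bar\varepsilon)$ exceeds $\theta$ for every $\varepsilon\in(0,1)$, and it differs from $1/(1+\varepsilon)$ by $O(\varepsilon^3)$.

### 5.2. The box with a CWEO

**Theorem 5.2** (exact ratio on the box). *Let $\mathcal C=[-1,1]^n$ and let the oracle be a CWEO.*

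1. *In setting (c), $f(\bar x)\le f_{\rm opt}/(1+\varepsilon)+2\sqrt{n/T}$.*
2. *Let $n\ge2$, $\gamma\in(0,1)$ and $L\ge2^T/\gamma^2$. For every method with $T$ queries, there are a CWEO and $f\in\mathcal F_L$, with $f\le0$ on $\mathcal C$ and $f_{\rm opt}\le-(1+\varepsilon)$, such that $\mathbb Ef(\hat x)\ge\frac{1+2\gamma}{1+\varepsilon}f_{\rm opt}$.*

Thus no method is immune to coordinate-wise errors on the box uniformly in $L$, and DEPG loses the least possible.

## 6. Conclusions and Future Work

On the ball, accuracy $\varepsilon$ separates a regime in which smoothness is irrelevant from one in which it costs an almost polynomial factor. Three questions remain open. The exponents in Corollary 4.6 differ by a factor $\ln\ln L$. Theorem 4.3 uses a very large dimension and an oracle with memory, and we do not know whether either is necessary. Finally, our lower bound on the box is only logarithmic in $L$, because the muting in Lemma 4.2 does not respect the signs that a CWEO must preserve.

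## A. Proofs for Claims in Section 2

*Proof of Lemma 2.1.* Let $p=\nabla f_\lambda(x)$ and $p_1=0$. For $j\ge1$, let $\hat g_j$ be the answer at $x-\lambda p_j$, and let $p_{j+1}$ be the average of $\hat g_1,\dots,\hat g_j$. All these vectors have norm at most 2.

Since $p=\nabla f(x-\lambda p)$, monotonicity of $\nabla f$ gives $\langle\nabla f(x-\lambda p_j)-p,\,p_j-p\rangle\le0$. Hence $\langle\hat g_j-p,\,p_j-p\rangle\le\varepsilon\|p_j-p\|$.

Put $s_j=j\|p_{j+1}-p\|$, so that $s_0=0$. From $j(p_{j+1}-p)=(j-1)(p_j-p)+(\hat g_j-p)$ we get

$$s_j^2\le s_{j-1}^2+2\varepsilon s_{j-1}+9\le(s_{j-1}+\varepsilon)^2+9.$$

By induction, $s_j\le\varepsilon j+3\sqrt j$. Return $p_{j+1}$ for $j=\lceil9/\varepsilon^2\rceil$. □

## B. Proofs for Claims in Section 4.1

For $u,v$ in the unit ball, $e\ge0$ and $b>0$,

$$e\|v-u\|-b\langle v,v-u\rangle\le\frac{e^2}{2b}+\frac b2\big(\|u\|^2-\|v\|^2\big)\le\frac{e^2}{2b}+\frac b2.\tag{3}$$

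The first step uses $e\|v-u\|\le e^2/(2b)+b\|v-u\|^2/2$.

*Proof of Theorem 4.1.* Let $u$ be optimal. Convexity, (1), and (3) with $e=b=\varepsilon$ give

$$f(v^t)-f(u)\le\langle\hat g^t,v^t-u\rangle+\varepsilon\|v^t-u\|\le\langle G^t,v^t-u\rangle+\varepsilon.$$

Average over $t$, and apply Lemma 1.3 and Jensen's inequality. □

## C. Proofs for Claims in Section 4.2

*Proof of Lemma 4.2.* The proof has four parts.

**Part 1: the function.** Let $\mathcal D$ be the family of dyadic intervals of $\{1,\dots,2^k\}$, written $I=(i,j]$. Each time $t$ lies in $k+1$ of them. On a finite probability space $\Omega$, define $\xi_I$ for $I\in\mathcal D$ as follows:

- if $|I|=1$, then $\xi_I=\sqrt p$ is constant;
- the variables $\xi_I$ with $|I|\ge2$ are independent Bernoulli$(p)$.

In both cases $\mathbb E\xi_I^2=p$. The space $\Omega$ only indexes the terms of $\varphi$, and nothing is sampled during the interaction.

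Let $E=\mathbb R\oplus\bigoplus_{I\in\mathcal D}E_I$, where each $E_I$ is a separable infinite-dimensional Hilbert space. Write $|\cdot|$ for the norm of $E$, and let $z$ be a vector of norm $\zeta$ in the first summand. Let $\mathcal H=L^2(\Omega;E)$, with $\|y\|^2=\mathbb E|y(\omega)|^2$. Since $\mathcal H$ is separable, we can fix linear isometries $W_I:\mathcal H\to E_I$. Define

$$\varphi(y)=\mathbb E\,h_\mu(|z+y(\omega)|),\qquad\text{so that}\qquad\nabla\varphi(y)(\omega)=\frac{z+y(\omega)}{\max\{|z+y(\omega)|,\mu\}}.$$

This function is convex, nonnegative, 1-Lipschitz and $(1/\mu)$-smooth. It vanishes at the constant $-z$.

**Part 2: the answers.** Define $A_t:\mathcal H\to\mathcal H$ by

$$(A_ty)(\omega)=\sum_{I\ni t}\xi_I(\omega)W_Iy.$$

The spaces $E_I$ are orthogonal, so $\|A_ty\|^2=(k+1)p\|y\|^2=\kappa^2\|y\|^2$.

Call $\omega$ *muted at time $t$* if $\xi_I(\omega)=1$ for some $I\ni t$ with $|I|\ge2$. Let $u_t(\omega)=0$ if $\omega$ is muted at time $t$, and $u_t(\omega)=\nabla\varphi(y_t)(\omega)$ otherwise. The answer is $a_t=(\mathrm{Id}-A_t)^{-1}u_t$, that is,

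$$a_t=u_t+A_ta_t.\tag{4}$$

Muting has probability at most $kp\le\kappa^2$, and $\|a_t\|\le1/(1-\kappa)\le2$. Therefore

$$\|a_t-\nabla\varphi(y_t)\|\le\|u_t-\nabla\varphi(y_t)\|+\kappa\|a_t\|\le3\kappa.$$

The interaction stays in a fixed finite-dimensional space. To see this, let $V_0=\mathbb Rz$, and let $V_t$ be spanned by $V_{t-1}$ and all values of the functions $(\mathrm{Id}-A_t)^{-1}u$ with $u\in L^2(\Omega;V_{t-1})$. Each $V_t$ is finite-dimensional and independent of the queries. By induction, $y_t,u_t\in L^2(\Omega;V_{t-1})$ and $a_t\in L^2(\Omega;V_t)$. We take $H=L^2(\Omega;V_{2^k})$. Since $\nabla\varphi$ maps $H$ into $H$, restricting $\varphi$ to $H$ does not change its gradient.

**Part 3: the trace left by a window.** Complete the interaction to $2^k$ rounds with zero queries if necessary. Fix any $y=\sum_tc_ta_t$ with real coefficients, and define

$$\mathcal G=\{\omega:|z+y(\omega)|<\mu\},\qquad r_j=\sum_{t>j}c_ta_t,\qquad\tau_j=\|r_j\|+\mu.$$

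Since $\|\nabla\varphi(y)\|^2\ge1-\mathbb P(\mathcal G)$, it suffices to prove $\mathbb P(\mathcal G)\le\beta$.

The vector $u_t(\omega)$ is a multiple of $z+y_t(\omega)$. Induction on (4) thus shows that $a_t(\omega)\perp E_I$ when $t<\min I$, and that $u_t(\omega)\perp E_I$ when $t\le\min I$.

Let $I=(i,j]\in\mathcal D$ and suppose $\xi_I(\omega)>0$. Then $u_t(\omega)\perp E_I$ for every $t\in I$. For a singleton this was just shown, and otherwise $u_t(\omega)=0$. By (4), the $E_I$-component of

$$z+y(\omega)-r_j(\omega)=z+\sum_{t\le j}c_ta_t(\omega)$$

is therefore exactly $\xi_I(\omega)W_I(r_i-r_j)$. Since $\|r_i-r_j\|\ge\tau_i-\tau_j$, we obtain

$$\xi_I(\omega)(\tau_i-\tau_j)\le\mu+|r_j(\omega)|\qquad\forall\omega\in\mathcal G.\tag{5}$$

This also holds trivially when $\xi_I(\omega)=0$.

**Part 4: counting steep windows.** Suppose that $\mathbb P(\mathcal G)>\beta$. Call $(i,j]\in\mathcal D$ *steep* if $\tau_i>K\tau_j$. This notion does not depend on $\omega$.

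No singleton is steep. Indeed, some $\omega\in\mathcal G$ has $|r_j(\omega)|\le\|r_j\|/\sqrt\beta$, and (5) gives

$$\tau_{j-1}\le\big(1+1/\sqrt{p\beta}\big)\tau_j\le K\tau_j,$$

where the last step uses $2\ell\ge1/p$.

There are at least $\ell$ steep intervals. Otherwise, start from $(0,2^k]$ and keep bisecting steep intervals. This ends in a partition into at most $\ell$ intervals, none of them steep, so that

$$\tau_0\le K^\ell\tau_{2^k}=K^\ell\mu=\beta\zeta.$$

But $|y(\omega)|\ge\zeta-\mu$ on $\mathcal G$, whence $\tau_0\ge\sqrt\beta(\zeta-\mu)+\mu\ge\sqrt\beta\,\zeta>\beta\zeta$, which is impossible.

Fix $\ell$ steep intervals. If $I=(i,j]$ is one of them, $\omega\in\mathcal G$ and $\xi_I(\omega)=1$, then (5) gives $|r_j(\omega)|>(K-2)\tau_j$. By Markov's inequality,

$$\mathbb P(\mathcal G\cap\{\xi_I=1\})\le(K-2)^{-2}=\frac\beta{2\ell}.$$

The probability that all $\ell$ variables $\xi_I$ vanish is $(1-p)^\ell\le\beta/2$. Hence $\mathbb P(\mathcal G)\le\beta$, a contradiction. □

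*Proof of Theorem 4.3.* The proof has three parts.

**Part 1: parameters.** Let $T=\lfloor L^{c_\gamma\varepsilon^2/\ln\ln L}\rfloor$, which is at least 2 for large $L$. Apply Lemma 4.2 with

$$k=\lceil\log_2T\rceil,\qquad\kappa=\varepsilon\sqrt\gamma/6,\qquad\beta=\gamma/8,\qquad\zeta=\varepsilon\gamma/8.$$

Since $k+1\le5\ln T$,

$$\ell\le\frac{72(k+1)\ln(16/\gamma)}{\gamma\varepsilon^2}\le\frac{\ln L}{2\ln\ln L}.$$

For large $L$ we then have $K\le\ln L$, so $K^\ell\le\sqrt L$ and $1/\mu\le64\sqrt L/(\varepsilon\gamma^2)\le L$.

**Part 2: a hidden slope.** Put $\varepsilon_1=(1-\gamma/2)\varepsilon$, $\sigma=\sqrt{1-\varepsilon_1^2}$ and $s_0=1-\gamma/8$. On $X=H\times\mathbb R$, define

$$F(y,s)=\sigma\varphi(y)+\varepsilon_1h_\mu(|s-s_0|).$$

This function is convex, nonnegative, 1-Lipschitz and $(1/\mu)$-smooth. It vanishes at a point of norm at most $\zeta+s_0\le1$. Also $F(0)\le\zeta+\varepsilon_1\le\varepsilon$, so $F\le1+\varepsilon$ on the unit ball.

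Let $y_t,a_t$ be as in Lemma 4.2, and put $b_t=(\sigma a_t,0)$. The gradient $g=\nabla F(y_t,0)=(\sigma\nabla\varphi(y_t),-\varepsilon_1)$ satisfies

$$\|g\|\ge\sqrt{1-\beta}\ge1-\gamma/8,\qquad\|b_t-g\|\le\sqrt{9\kappa^2+\varepsilon_1^2}\le\varepsilon(1-\gamma/4).$$

Set $\delta=\mu\varepsilon\gamma/16$. If $\|w-(y_t,0)\|\le\delta$, then $\|\nabla F(w)-g\|\le\varepsilon\gamma/16$, and therefore

$$\|b_t-\nabla F(w)\|\le\varepsilon(1-3\gamma/16)\le\varepsilon\|\nabla F(w)\|.\tag{6}$$

Moreover, if $w$ is within distance $\delta$ of $H\times\{0\}$, then

$$F(w)\ge\varepsilon_1(s_0-\delta-\mu/2)\ge\varepsilon_1(1-\gamma/4)\ge(1-3\gamma/4)\varepsilon.\tag{7}$$

**Part 3: arbitrary methods.** Let $U:X\to\mathbb R^n$ be a uniformly random linear isometry, and set $f(x)=F(U^\top x)$. Then $f\in\mathcal F_L$, $f_{\rm opt}=\min_{\mathbb R^n}f=0$, and $f\le1+\varepsilon$ on $\mathcal C$.

Consider first the following ideal interaction. At query $x_t$, let $X_t=\operatorname{span}\{b_1,\dots,b_{t-1}\}$, and let $(y_t,0)$ be the projection of $U^\top x_t$ onto $X_t$. The answer is $Ub_t$. The points $y_t$ satisfy the span condition of Lemma 4.2. Denote the output by $x_{T+1}$.

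Condition on the method's random seed and on $Ub_1,\dots,Ub_{t-1}$. By induction, these data determine $b_1,\dots,b_{t-1}$, the restriction of $U$ to $X_t$, and $x_t$. They therefore determine $y_t$ and $b_t$ as well. Each round thus reveals only the image of one already determined vector. By rotational invariance, the restriction of $U$ to $X_t^\perp$ is conditionally a uniform isometry into $(UX_t)^\perp$. The latter space has dimension at least $n-T$, so

$$\mathbb E\operatorname{dist}(U^\top x_t,X_t)^2\le\frac{B^2\dim X}{n-T}\qquad(t\le T+1).$$

For large $n$, Markov's inequality and a union bound show that all $T+1$ distances are at most $\delta$ with probability at least $1-\gamma/4$.

The actual oracle follows the ideal interaction until one of these distances exceeds $\delta$, and returns exact gradients from that query on. By (6), it is always a valid EO. By (7) and $f\ge0$,

$$\mathbb Ef(x_{T+1})\ge(1-\gamma/4)(1-3\gamma/4)\varepsilon\ge(1-\gamma)\varepsilon.$$

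The expectation is over $U$ and the seed, so some fixed $U$ satisfies the same bound. □

## D. Proofs for Claims in Section 4.3

*Proof of Lemma 4.4.* Put $\Phi_j=f_{\lambda_j}-\langle q,\cdot\rangle$. In stage $j$, write

$$h=\varepsilon^2\lambda_j,\qquad d_i=\nabla\Phi_j(x_i),\qquad\hat d_i=\operatorname{Est}_{\lambda_j}(x_i)-q,\qquad\rho=\|\nabla\Phi_{j-1}(x_0)\|.$$

Then $\|\hat d_i\|\le4$, $\|\hat d_i-d_i\|\le2\varepsilon$, and $\lambda_{j-1}/\varepsilon^2\le hS\le2\lambda_{j-1}/\varepsilon^2$. The stage moves by at most $4hS\le\varepsilon^2/m$, which proves the first claim.

We have $2\langle d_i,\hat d_i\rangle\ge\|d_i\|^2+\|\hat d_i\|^2-4\varepsilon^2$ and $h^2\|\hat d_i\|^2/(2\lambda_j)\le8h\varepsilon^2$. Smoothness of $\Phi_j$ therefore gives

$$\Phi_j(x_S)-\Phi_j(x_0)\le-\frac h2\sum_{i<S}\big(\|d_i\|^2+\|\hat d_i\|^2-20\varepsilon^2\big).$$

On the other hand, $\Phi_{j-1}\le\Phi_j\le\Phi_{j-1}+\lambda_{j-1}/2$ and $\Phi_{j-1}$ is convex, so

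$$\Phi_j(x_S)-\Phi_j(x_0)\ge-\rho h\sum_{i<S}\|\hat d_i\|-\frac{\lambda_{j-1}}2\ge-\frac h2\sum_{i<S}\big(\rho^2+\|\hat d_i\|^2\big)-\frac{\lambda_{j-1}}2.$$

When the two bounds are compared, the terms $\|\hat d_i\|^2$ cancel and leave

$$\frac1S\sum_{i<S}\|d_i\|^2\le\rho^2+20\varepsilon^2+\frac{\lambda_{j-1}}{hS}\le\rho^2+21\varepsilon^2.$$

This holds for every sequence of answers, and the index is drawn afterwards. Initially $\|\nabla\Phi_0(w)\|\le2\varepsilon$, so the final point satisfies

$$\mathbb E\|\nabla f_{\lambda_m}(x)-q\|^2\le(4+21m)\varepsilon^2\le25m\varepsilon^2.$$

Lemma 1.2 gives $\|\nabla f(x)-\nabla f_{\lambda_m}(x)\|\le L\lambda_m\le\varepsilon$. Also $\|\hat g-\nabla f(x)\|\le\varepsilon$ and $\|q-\nabla f_{\lambda_0}(w)\|\le2\varepsilon$. The root mean square of $\|\hat g-\nabla f_{\lambda_0}(w)\|$ is thus at most $5\sqrt m\,\varepsilon+4\varepsilon\le9\sqrt m\,\varepsilon$. □

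*Proof of Theorem 4.5.* There are $N=O(m\varepsilon^{-6})$ calls to Refine, each using $O(m\varepsilon^{-6}L^{1/m})$ queries. All queries have norm at most $1+\varepsilon^2+2\lambda_0\le2$.

Put $d^t=(w^t-w^{t+1})/\eta$. The formula for projection onto the ball gives

$$d^t=\hat g^t+\nu_tw^{t+1},\qquad0\le\nu_t\le\|\hat g^t\|\le2,$$

where $\nu_t>0$ only if $\|w^{t+1}\|=1$. In particular, $\langle\hat g^t,d^t\rangle\ge\|d^t\|^2$.

Let $e^t=\hat g^t-\nabla f_{\lambda_0}(w^t)$. Then $\langle\nabla f_{\lambda_0}(w^t),d^t\rangle\ge(\|d^t\|^2-\|e^t\|^2)/2$, and smoothness gives

$$f_{\lambda_0}(w^{t+1})\le f_{\lambda_0}(w^t)-\frac\eta4\|d^t\|^2+\frac\eta2\|e^t\|^2.$$

The total decrease is at most 1. Lemma 4.4 then yields

$$\frac1N\sum_{t<N}\mathbb E\|d^t\|^2\le162m\varepsilon^2+\frac4{\eta N}\le(13\sqrt m\,\varepsilon)^2.\tag{8}$$

Let $u$ be optimal, $g^t=\nabla f(x^t)$ and $s_t=\|w^{t+1}-u\|\le2$. If $\nu_t>0$, then $\langle w^{t+1},w^{t+1}-u\rangle\ge s_t^2/2$. By (1) and $\varepsilon\le1/2$,

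$$\|g^t-\hat g^t\|\le2\varepsilon\|\hat g^t\|\le2\varepsilon(\|d^t\|+\nu_t).$$

Consequently,

$$\begin{aligned}\langle g^t,w^{t+1}-u\rangle&\le\langle d^t,w^{t+1}-u\rangle+4\varepsilon\|d^t\|+\nu_t(2\varepsilon s_t-s_t^2/2)\\&\le\langle d^t,w^{t+1}-u\rangle+4\varepsilon\|d^t\|+4\varepsilon^2.\end{aligned}$$

Since $\|w^{t+1}-x^t\|\le\varepsilon^2+2\eta\le2\varepsilon^2$, convexity and the Lipschitz property give

$$f(w^{t+1})-f(u)\le\langle g^t,w^{t+1}-u\rangle+4\varepsilon^2.$$

Finally, $\langle d^t,w^{t+1}-u\rangle\le(\|w^t-u\|^2-\|w^{t+1}-u\|^2)/(2\eta)$, so these terms average to at most $1/(2\eta N)\le\varepsilon^2/2$. Averaging over $t$ and using (8),

$$\mathbb Ef(\bar w)-f_{\rm opt}\le(8.5+52\sqrt m)\varepsilon^2\le61\sqrt m\,\varepsilon^2.\qquad\square$$

## E. Proofs for Claims in Section 5

Both upper bounds follow from one reduction. Suppose that for some $\chi>0$, at each step of DEPG, $g=\nabla f(x)$ satisfies

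$$(1+\chi)\langle g,x\rangle-\langle g,u\rangle-\chi\max_{w\in\mathcal C}\langle g,w\rangle\le\langle G,v-u\rangle\qquad\forall u\in\mathcal C.\tag{9}$$

If $w$ attains the maximum, the left side equals $\langle g,x-u\rangle+\chi\langle g,x-w\rangle$. By convexity and $f(w)\le0$, this is at least $(1+\chi)f(x)-f(u)$. Lemma 1.3 with $\Gamma=2(1+\chi)$ then gives

$$f(\bar x)\le\frac{f_{\rm opt}}{1+\chi}+\frac{2r}{\sqrt T}.$$

*Proof of Theorem 5.1.* For the first claim, we verify (9) with $\chi=\bar\varepsilon$. It reads $\langle g,v-u\rangle\le\langle G,v-u\rangle+\bar\varepsilon\|g\|$, and is trivial if $g=0$. Otherwise write $\|\hat g\|=a\|g\|$, where $|a-1|\le\varepsilon$. Inequality (3) with $e=\varepsilon\|g\|$ and $b=\bar\varepsilon\|\hat g\|$ gives

$$\langle g-G,v-u\rangle\le\bar\varepsilon\|g\|\,\frac{1-\varepsilon^2+a^2}{2a}\le\bar\varepsilon\|g\|.$$

For the second claim, subtract $1+\varepsilon$ from the function of Theorem 4.3. □

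*Proof of Theorem 5.2.* For the first claim, we verify (9) with $\chi=\varepsilon$, one coordinate at a time. Dropping the index, we need

$$(1-\varepsilon^2)gv-gu-\varepsilon|g|\le(\hat g+\varepsilon|\hat g|v)(v-u).$$

By symmetry assume $g\ge0$, so that $(1-\varepsilon)g\le\hat g\le(1+\varepsilon)g$. Both sides are affine in $u$, so it suffices to take $u=\pm1$. For $u=1$, the right side is

$$-\hat g(1+\varepsilon v)(1-v)\ge-(1+\varepsilon)g\big(1-(1-\varepsilon)v-\varepsilon v^2\big)\ge-(1+\varepsilon)g\big(1-(1-\varepsilon)v\big).$$

For $u=-1$, it is

$$\hat g(1+\varepsilon v)(1+v)\ge(1-\varepsilon)g\big(1+(1+\varepsilon)v+\varepsilon v^2\big)\ge(1-\varepsilon)g\big(1+(1+\varepsilon)v\big).$$

In each case the last expression equals the left side.

For the second claim, let $\mu=\gamma^22^{-T}$. Draw $z$ uniformly from $[-\gamma,\gamma]$ and, independently, $s$ uniformly from $\{\pm1\}$. Define

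$$f(x)=h_\mu\Big(\Big|\frac{x_1-x_2}2-z\Big|\Big)-\varepsilon s\,\frac{x_1+x_2}2-(1+\gamma).$$

Then $f\in\mathcal F_L$. Since $|x_1-x_2|+|x_1+x_2|\le2$ on $\mathcal C$, we have $-(1+\gamma+\varepsilon)\le f\le0$ there. Taking $x_1=x_2=s$ shows that $f_{\rm opt}\le-(1+\varepsilon)$.

Inside the strip $|(x_1-x_2)/2-z|<\mu$, the oracle returns the exact gradient. Outside it, let $\sigma$ be the sign of $(x_1-x_2)/2-z$. The gradient is $\frac12(\sigma-\varepsilon s,-\sigma-\varepsilon s,0,\dots,0)$, and the oracle returns $\frac{1-\varepsilon^2}2(\sigma,-\sigma,0,\dots,0)$. Each nonzero coordinate is multiplied by $1\pm\varepsilon$, so (2) holds.

Fix the method's seed. The decision tree formed by these two possible answers contains fewer than $2^T$ queries. With probability at least $1-2^T\mu/\gamma=1-\gamma$ over $z$, none of them lies in the strip. For such $z$, the output does not depend on $s$, and its value averaged over $s$ is at least $-(1+\gamma)$. Thus

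$$\mathbb Ef(\hat x)\ge-(1+\gamma)-\gamma\varepsilon\ge-(1+2\gamma).$$

Some fixed pair $(z,s)$ satisfies the same bound, and for it $-(1+2\gamma)\ge\frac{1+2\gamma}{1+\varepsilon}f_{\rm opt}$. □
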